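# An Importance Function with a Guarantee: Deterministic Counting of Linear Extensions at Every Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic enumeration estimates the number of linear extensions of a poset with the help of an importance function, and Jensen asked for importance functions with provable guarantees. We construct one for all posets in which each element is comparable to at most $\Delta$ others, where $\Delta$ is any fixed constant. It comes from a local product formula whose error decays exponentially with the radius of the neighborhoods used. The formula gives a deterministic fully polynomial-time approximation scheme (FPTAS) for counting the linear extensions of these posets, although we show that exact counting is #P-hard already for $\Delta=3$. We also obtain an FPTAS for the volume of the fractional stable set polytope of any graph of bounded degree, where earlier algorithms applied only to a truncation of the polytope. The exponents in the running times depend on $\Delta$.

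## 1 Introduction

Computing the number $e(P)$ of linear extensions of an $n$-element poset is #P-complete (Brightwell and Winkler, 1991), even for posets of height two (Dittmer and Pak, 2020). Polynomial-time algorithms exist when the width, or the treewidth of the cover graph, is bounded (Kangas et al., 2016). For general posets, Oka (2026) broke the $2^n$ barrier, and Tandon (2026) reached time $2^{O(n(\log\log n)^2/\sqrt{\log n})}$.

There are two main randomized approaches to approximating $e(P)$. Markov chains give polynomial-time schemes (Dyer et al., 1991; Bubley and Dyer, 1999; Wang, 2026). The other approach descends the decision tree of the poset, following one path (Knuth, 1975) or several at once (Rubinstein, 2013). Jensen (2018) added an importance function to the latter method, obtaining Stochastic Enumeration with Importance (SEI). She tested several importance functions numerically and asked for ones with provable guarantees.

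The ideal importance of a node is the number of linear extensions of the poset that remains there. The functions in use start from the hook formula $n!/\prod_v\mathrm{desc}(v)$, where $\mathrm{desc}(v)$ counts $v$ and its descendants (Beichl and Jensen, 2017). This formula is exact for rooted forests, but it can be exponentially wrong for other posets. The entropy bound of Kahn and Kim (1995) also has an exponential error. We know of no earlier deterministic FPTAS for a class of posets on which exact counting is hard.

A parallel question concerns the volume of the fractional stable set polytope, given by $0\le x_v\le1$ and by $x_u+x_v\le1$ on the edges of a graph of maximum degree $\Delta$. Gamarnik and Ramanan (2019) found its growth rate for regular graphs of large girth. Gamarnik and Smedira (2023) gave a deterministic quasi-polynomial algorithm when the variables are truncated at $\frac12+O(\Delta^{-2})$. Bencs and Regts (2024) obtained polynomial time for truncation at $\frac12+O(\Delta^{-1})$.

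In this paper we treat both problems for every fixed $\Delta$, with no truncation. If each element of $P$ is comparable to at most $\Delta$ others, we show that
$$e(P)=n!\,\exp\Big(\sum_v\lambda_m(v)\pm CnR^{-m}\Big).$$
Here $\lambda_m(v)$ is determined by the elements within distance $2m$ of $v$ in the comparability graph, and the sum is computable in time $C^m\,\mathrm{poly}(n)$. The constants $C$ and $R>1$ depend only on $\Delta$. Taking $m=O(\log(n/\varepsilon))$ gives an FPTAS, and with it an importance function for which every run of SEI is accurate. The class contains posets of linear width and treewidth, and we prove that exact counting on it is #P-hard for $\Delta\ge3$.

The algorithm uses the interpolation method of Barvinok (2016), with coefficients computed in the manner of Patel and Regts (2017). The main work is to prove the required absence of complex zeros. Passing from real decay estimates to zero-freeness by induction is a known strategy; see Liu et al. (2019). We take from Chen et al. (2025) the idea of recursing through a sphere on which a coupling has little disagreement. Their theorem concerns finite spin systems with a coupling bound under all pinnings.

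We add two ingredients. The first is a covariance bound that holds at every degree, because order constraints are preserved by increasing changes of variable. The second is an exploration procedure that disposes of the pinnings under which a variable is confined to a very short interval.

## 2 Definitions and Preliminaries

Fix $\Delta\ge1$. For a poset $P$ or a graph $G$ on a set $V$ of $n$ elements, let
$$\mathcal O(P)=\{x\in[0,1]^V: x_u\le x_v\text{ if }u<v\},\qquad \mathcal F(G)=\{x\in[0,1]^V:x_u+x_v\le1\text{ if }uv\in E(G)\}.$$
Then $\mathrm{vol}\,\mathcal O(P)=e(P)/n!$ (Stanley, 1986). For a poset, $G$ denotes its comparability graph. Neighbors and distances always refer to $G$, and **we assume throughout that $G$ has maximum degree at most $\Delta$.** We write $\mathcal K$ for either polytope. For functions $\varphi_v:[0,1]\to\mathbb C$, we put
$$Z(\varphi)=\int_{\mathcal K}\prod_v\varphi_v(x_v)\,dx .$$

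We call weights $f_v=e^{\ell_v}$ *$M$-tame* if each $\ell_v$ is smooth and concave on $[-1,2]$, with $|\ell_v'|\le M$. Until Section 6 we fix $M$-tame weights, scaled so that $e^{-M}\le f_v\le1$ on $[0,1]$. Constants depend only on $\Delta$ and $M$ unless stated otherwise.

Let $\kappa=M+1$ and
$$w(x)=\cosh(\kappa/2)-\cosh\big(\kappa(x-\tfrac12)\big).$$
On $[0,1]$ this function is nonnegative, concave and symmetric about $\frac12$, and it vanishes at the endpoints. Let $T_s$ be the flow of $\dot x=w(x)$. Each $T_s$ is an increasing diffeomorphism of $[0,1]$. We have $T_sx\ge x$ for $s\ge0$, and $1-T_sx=T_{-s}(1-x)$. Finally, put
$$h_v(x)=\frac{\partial}{\partial s}\Big|_{s=0}\log\big(f_v(T_sx)\,T_s'(x)\big)=w'(x)+w(x)\ell_v'(x).$$
Since $\ell_v''\le0$, on $[0,1]$ we have
$$h_v'\le w''+M|w'|\le-1. \tag{1}$$

A *box system* consists of an induced subposet $Q$ of $P$ and intervals $[a_v,b_v]\subseteq[0,1]$ for $v\in Q$, where $a_v<b_v$ and both $a$ and $b$ are weakly order-preserving. We call $b_v-a_v$ the *length* of $v$. The measure $\mu$ of the system has density proportional to $\prod f_v(x_v)$ on $\{x\in\mathcal O(Q):a\le x\le b\}$. This set has positive volume, because it contains
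$$\{(a_v+y_v(b_v-a_v))_v: y\in\mathcal O(Q)\}. \tag{2}$$

We use the continuous Holley and FKG inequalities (Karlin and Rinott, 1980). If two probability densities satisfy $p(x)\tilde p(y)\le p(x\wedge y)\tilde p(x\vee y)$, then $\tilde p$ stochastically dominates $p$. If this condition holds with $\tilde p=p$, then increasing functions have nonnegative covariance. The latter applies to every box system.

**Lemma 2.1.** Let $\mu,\mu'$ be the measures of two box systems on $Q$ with $a\le a'\le a+t$ and $b\le b'\le b+t$, where $0\le t\le1$. Then $\mu'$ dominates $\mu$, and is dominated by the translate of $\mu$ by $(t,\dots,t)$.

*Proof.* Both claims follow from Holley's condition. For the second, the translate has intervals $[a_v+t,b_v+t]$ and weights $f_v(x-t)$, and $f_v(x-t)/f_v(x)$ is nondecreasing by log-concavity. ∎

A *pinning* $\sigma$ is an order-preserving assignment of values in $[0,1]$ to some elements of $P$. For unpinned $v$, let $a_v$ be the largest value pinned below $v$ (or 0 if there is none), and let $b_v$ be the smallest value pinned above $v$ (or 1). When all lengths are positive, this defines a box system on the unpinned elements. Its measure $\mu_\sigma$ is their conditional distribution given $\sigma$.

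**Example 2.1.** Let $P$ be generated by $e<c<a$, $c<b$ and $d<b$. Then $\Delta=3$ and $\mathrm{vol}\,\mathcal O(P)=7/120$. Pinning $c$ at $0.99$ gives $e$ the interval $[0,0.99]$, leaves $d$ with $[0,1]$, and confines $a$ and $b$ to $[0.99,1]$. The estimates of the next section deteriorate when intervals become this short.

## 3 Upper Bounds on Influence

In this section $\mu$ is the measure of a box system on $Q$, and $S=\sum_{u\in Q}x_u$.

**Lemma 3.1.** The density of $x_v$ is at most $C_1/(b_v-a_v)$, where $C_1=(\Delta+1)e^{M(\Delta+1)}$.

*Proof.* Condition on all elements incomparable to $v$. The remaining $d\le\Delta+1$ coordinates range over a convex body. Put each ancestor $u$ of $v$ at $b_u$ and each descendant $u$ at $a_u$. Then every value $x_v\in[a_v,b_v]$ is feasible, so the body projects onto this whole interval.

By taking two cones over a section $\{x_v=y\}$, we see that the volume of the body is at least $(b_v-a_v)/d$ times the volume of the section. The weights vary by a factor of at most $e^{Md}$, which gives the bound. ∎

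The next lemma is the reason that no restriction on the size of $\Delta$ appears in our results.

**Lemma 3.2.** For every $v\in Q$, we have $\mathrm{Cov}(x_v,S)\le C_2:=\max w$. Consequently, if $g$ depends on $k$ coordinates and is $\Lambda$-Lipschitz in each, then $|\mathrm{Cov}(g,S)|\le k\Lambda C_2$.

*Proof.* Let $\mu_s$ be the measure with intervals $[T_sa_u,T_sb_u]$. Lemma 2.1 gives $\mathbb E_{\mu_s}x_v\ge\mathbb E_\mu x_v$ for $s\ge0$. Applying $T_s$ to all coordinates preserves the order constraints, so
$$\mathbb E_{\mu_s}x_v=\frac{\mathbb E_\mu[T_s(x_v)J_s]}{\mathbb E_\mu J_s},\qquad J_s=\prod_u\frac{f_u(T_sx_u)T_s'(x_u)}{f_u(x_u)} .$$
Differentiating at $s=0$, we get
$$\mathbb E\,w(x_v)+\mathrm{Cov}\Big(x_v,\sum_uh_u(x_u)\Big)\ge0 .$$
By (1), the function $-\sum_uh_u(x_u)-S$ is increasing. The FKG inequality now gives $\mathrm{Cov}(x_v,S)\le\mathbb E\,w(x_v)$.

For the second claim, apply FKG to $S$ and the increasing functions $\Lambda\sum x_v\pm g$, where the sum runs over the $k$ coordinates. ∎

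**Lemma 3.3.** Suppose all lengths are at least $\omega>0$, and let $K\subseteq Q$ with $|K|\le\Delta$. Then $|\mathbb E[S\mid x_K]-\mathbb ES|\le C_3$, where $C_3$ depends only on $\Delta,M,\omega$.

*Proof.* Let $F$ consist of $K$ and all its ancestors in $Q$, so that $|F|\le\Delta(\Delta+1)$. Let $\nu$ be the measure of the box system on $Q\setminus F$ with the same intervals, and let $S'=\sum_{u\in Q\setminus F}x_u$. Conditioning on $x_F$ only lowers upper endpoints, so Lemma 2.1 gives
$$\mathbb E[S\mid x_K]\le|F|+\mathbb E_\nu S'. \tag{3}$$

The marginal of $\mu$ on $Q\setminus F$ has density $g/\mathbb E_\nu g$ with respect to $\nu$. Here $g(x)$ is the integral of $\prod_{v\in F}f_v$ over the values of $x_F$ that are feasible given $x$. It depends only on the set $D$ of elements of $Q\setminus F$ that lie below some element of $F$. We have $|D|\le\Delta|F|$, and $g$ is $\Delta$-Lipschitz in each coordinate.

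We next bound $\mathbb E_\nu g$ from below. Since $D$ is closed downward, the map $x_u\mapsto a_u+\frac\omega2(x_u-a_u)$ for $u\in D$ sends the support of $\nu$ into itself. Hence
$$\nu\big(x_u\le a_u+\omega/2\text{ for all }u\in D\big)\ge(\omega e^{-M}/2)^{|D|}.$$
On this event, every order-preserving $x_F$ with $x_v\in[a_v+\omega/2,b_v]$ is feasible. By (2), we then have $g\ge(\omega e^{-M}/2)^{|F|}/|F|!$. So $\mathbb E_\nu g$ is bounded below by a positive constant, and Lemma 3.2 yields
$$\mathbb E_\mu S\ge\mathbb E_\nu S'+\frac{\mathrm{Cov}_\nu(g,S')}{\mathbb E_\nu g}\ge\mathbb E_\nu S'-O(1).$$
Together with (3), this proves the upper bound. The lower bound follows by reversing the order and replacing $x$ by $1-x$. ∎

**Corollary 3.1.** Let $\sigma'$ be obtained from a pinning $\sigma$ by raising one pinned value by $t$. Suppose all lengths under both pinnings are at least $\omega$. Then
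$$\sum_{u\text{ unpinned}}\big(\mathbb E_{\mu_{\sigma'}}x_u-\mathbb E_{\mu_\sigma}x_u\big)\le C_4t,$$
where every term is nonnegative and $C_4$ depends only on $\Delta,M,\omega$.

*Proof.* The terms are nonnegative by Lemma 2.1. Let $\mu^*$ have the lower endpoints of $\sigma$ and the upper endpoints of $\sigma'$. Each of $\mu_\sigma$ and $\mu_{\sigma'}$ is $\mu^*$ conditioned on an event $\mathcal E$ involving at most $\Delta$ coordinates. By Lemma 3.1, $\mu^*(\mathcal E^c)\le\Delta C_1t/\omega$. By Lemma 3.3, the conditioning changes the mean of $S$ by at most $2C_3\,\mu^*(\mathcal E^c)$. ∎

## 4 Absence of Zeros for Posets

Put
$$q=1000^{-\Delta},\qquad \eta=\frac{q}{4\Delta C_1},\qquad\omega=\eta^\Delta .$$
We call a pinning *good* if every unpinned element with $j$ pinned neighbors has length at least $\eta^j$. The empty pinning is good, and all lengths under a good pinning are at least $\omega$. We write $\sigma^u$ for the extension of $\sigma$ that pins $u$ at the midpoint of its interval.

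**Lemma 4.1.** (i) If $\sigma$ is good, then so is $\sigma^u$.

(ii) Any two good pinnings with the same domain are joined by a sequence of good pinnings in which one value changes at a time, and each value changes at most once.

*Proof.* (i) Midpoints are order-preserving, so each neighbor of $u$ keeps at least half of its length.

(ii) On a fixed domain, being a good pinning amounts to bounds on single values, together with inequalities $\sigma_v-\sigma_u\ge c_{uv}$ for pairs $u<v$. To pass from $\sigma$ to $\sigma\vee\sigma'$, process the elements from the top down, replacing $\sigma_v$ by $\max(\sigma_v,\sigma'_v)$.

Consider a pair $u<v$ at any moment. If the value of $u$ has not changed, the current difference is at least $\sigma_v-\sigma_u$. If it has, then $v$ has been processed, and the difference is at least $\sigma'_v-\sigma'_u$. So all intermediate pinnings are good. To finish, reverse the corresponding sequence from $\sigma'$ to $\sigma\vee\sigma'$. ∎

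Pinning elements at random values can destroy goodness. The following procedure restores it by continuing to pin. It is used only in the analysis.

> **Algorithm 1: Coupled exploration**
>
> **Input:** Good pinnings $\sigma,\sigma'$ with the same domain and $0\le\sigma'-\sigma\le t\le1$, and a set $U$ of unpinned elements.
> **Output:** Extensions $X$ of $\sigma$ and $Y$ of $\sigma'$ with the same domain.
>
> 1. **(Initialize):** Set $X\leftarrow\sigma$ and $Y\leftarrow\sigma'$, and put $U$ in a queue.
> 2. **(Stop?):** If the queue is empty, return $X,Y$. Otherwise remove its first element $u$.
> 3. **(Pin):** Draw $\xi$ uniformly from $(0,1)$. Pin $u$ in $X$ at the $\xi$-quantile of $x_u$ under $\mu_X$, and in $Y$ at the $\xi$-quantile under $\mu_Y$.
> 4. **(Extend):** Call an unpinned element *squeezed* if Step 3 reduced its length, in $X$ or in $Y$, to less than $\eta$ times its previous length. Add any squeezed element not already in the queue, and go to Step 2.

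We say that the elements of $U$ have generation 0, and that an element queued by an element of generation $j$ has generation $j+1$. Let $N$ be the number of elements that the algorithm pins.

**Lemma 4.2.** The outputs are good and satisfy $0\le Y-X\le t$. The expected size of generation $j$ is at most $|U|(\Delta+1)^{-2j}$, and
$$\Pr(N\ge|U|+i)\le2^{|U|}\,500^{-i}\qquad(i\ge1). \tag{4}$$

*Proof.* An element left unpinned was never squeezed, so the outputs are good. The inequalities $0\le Y-X\le t$ are preserved in Step 3 by Lemma 2.1.

Suppose $u<v$. Pinning $u$ squeezes $v$ only if $x_u>b_v-\eta(b_v-a_v)$. Since $a_u\le a_v$ and $b_u\le b_v$, this is possible only when the length of $u$ is at least half the length of $v$. By Lemma 3.1, it then has probability at most $2C_1\eta$. The case $v<u$ is symmetric.

So, whatever the past, a step squeezes some element with probability at most $4\Delta C_1\eta=q$, and it queues at most $\Delta$ elements. Since $q\Delta\le(\Delta+1)^{-2}$, the bound on generations follows. If $N\ge|U|+i$, then at least $i/\Delta$ of the first $|U|+i$ steps squeeze some element. This has probability at most $2^{|U|+i}q^{i/\Delta}$, which gives (4). ∎

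We can now prove the central result. We write $A\approx_\rho A'$ if $A'\ne0$ and $A=e^\zeta A'$ for some complex $\zeta$ with $|\zeta|\le\rho$.

**Theorem 4.1.** There is $\delta=\delta(\Delta,M)>0$ with the following property. If $\mathcal K=\mathcal O(P)$, the weights $f_v$ are $M$-tame, and each $\theta_v:[0,1]\to\mathbb C$ is $\delta$-Lipschitz, then $Z(fe^\theta)\ne0$.

*Proof.* For a pinning $\sigma$ with positive lengths, let
$$\Phi(\sigma)=\mathbb E_{\mu_\sigma}\exp\Big(\sum_{v\in V}\theta_v(x_v)\Big),$$
where pinned coordinates take their pinned values. We must show that $\Phi(\emptyset)\neq0$. Algorithm 1 draws each value from its conditional distribution, so $\Phi(\sigma)=\mathbb E\,\Phi(X)$ and $\Phi(\sigma')=\mathbb E\,\Phi(Y)$.

Let $L=\lceil8C_4\rceil$ and $B=(\Delta+1)^{2^{L+2}}$. We will choose a small $\alpha>0$ depending only on $B$, and we set $\delta=\alpha/(8B)$. We prove two statements for all good $\sigma$, by induction on the number of unpinned elements.

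* **(a)** $\Phi(\sigma)\ne0$, and $\Phi(\sigma)\approx_{3\alpha}\Phi(\sigma^u)$ for every unpinned $u$.
* **(b)** If $\sigma'$ is good and differs from $\sigma$ only in the value of one element $p$, by an amount $t$, then $\Phi(\sigma')\approx_{\alpha t}\Phi(\sigma)$.

If $p$ has no unpinned neighbor, then $\mu_\sigma=\mu_{\sigma'}$. In that case (a) gives the stronger relation
$$\Phi(\sigma')\approx_{\delta t}\Phi(\sigma). \tag{5}$$
When every element is pinned, (a) is trivial and (b) follows from (5). Now assume both statements for good pinnings with fewer unpinned elements than $\sigma$.

*Proof of (a).* Run Algorithm 1 with $\sigma'=\sigma$ and $U=\{u\}$. By Lemma 4.1, we can pass from $\sigma^u$ to $X$ through good pinnings, by pinning $N-1$ midpoints and then changing at most $N$ values. Hence $\Phi(X)\approx_{(4N-3)\alpha}\Phi(\sigma^u)$, and
$$\left|\frac{\Phi(\sigma)}{\Phi(\sigma^u)}-1\right|\le\mathbb E\,e^{(4N-3)\alpha}-1 .$$
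By (4), $N$ has a uniform exponential tail and $\mathbb E(4N-3)\le1+8/499$. So the right side is at most $2\alpha$ for small $\alpha$, which proves (a).

*Proof of (b).* We may assume that $\sigma'_p=\sigma_p+t$ and, by (5), that $p$ has an unpinned neighbor. Consider the $L$ disjoint annuli
$$\{u:r\le\mathrm{dist}(p,u)<2r\},\qquad r=2^3,\dots,2^{L+2}.$$
One of them contributes at most $t/8$ to the sum in Corollary 3.1. Fix its radius $r$, and run Algorithm 1 with $U$ the set of unpinned elements within distance $r$ of $p$. This ball has at most $(\Delta+1)^r\le B$ elements.

Let $D$ be the sum of $Y_u-X_u$ over the newly pinned $u$ at distance at least $r$ from $p$. If we continue the quantile coupling until everything is pinned, we obtain a monotone coupling of $\mu_\sigma$ and $\mu_{\sigma'}$. So the chosen annulus contributes at most $t/8$ to $\mathbb ED$.

A newly pinned element beyond the annulus has generation at least $r$, and it contributes at most $t$. The expected number of such elements is at most
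$$(\Delta+1)^r\sum_{j\ge r}(\Delta+1)^{-2j}\le\frac18 .$$
Therefore $\mathbb ED\le t/4$.

Now join $X$ to $Y$ as in Lemma 4.1(ii). Elements at distance less than $r$ from $p$ have no unpinned neighbors, so (5) applies to them. The induction hypothesis (b) applies to the others. Thus $\Phi(Y)\approx_\rho\Phi(X)$, where
$$\rho=\alpha D+\delta Bt,\qquad\mathbb E\rho\le\tfrac38\alpha t,\qquad\rho\le2\alpha tN .$$
We can also pass from $\sigma$ to $X$ by pinning $N$ midpoints and changing at most $N$ values. Since (a) is already known for $\sigma$, this gives $\Phi(X)\approx_{4\alpha N}\Phi(\sigma)$. Combining these relations,
$$\left|\frac{\Phi(\sigma')}{\Phi(\sigma)}-1\right|\le\mathbb E\big[e^{4\alpha N}(e^\rho-1)\big]\le\mathbb E\big[\rho e^{6\alpha N}\big]\le\tfrac38\alpha t+2\alpha t\,\mathbb E\big[N(e^{6\alpha N}-1)\big].$$
By (4) and $|U|\le B$, the last expectation is at most $1/16$ once $\alpha$ is small in terms of $B$. The right side is then at most $\alpha t/2$, which proves (b). ∎

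## 5 Absence of Zeros for Graphs

If $G$ is bipartite, reflecting the coordinates on one side turns $\mathcal F(G)$ into an order polytope. For other graphs we cannot use the FKG inequality, so we replace it by a coupling. On the other hand, short intervals cause no difficulty here.

For $U\subseteq V$ and *caps* $b\in(0,1]^U$, let $\mu_{U,b}$ have density proportional to $\prod f_v$ on $\{x\in\mathcal F(G[U]):x\le b\}$. Let $W$ denote the Wasserstein distance for the $\ell_1$ metric. By Kantorovich duality, $W$ is the largest difference of means over functions $\Psi$ that are 1-Lipschitz in each coordinate. We call $x$ and $y$ *$s$-close* if $T_{-s}x_v\le y_v\le T_sx_v$ for all $v$.

**Lemma 5.1.** Let $\Psi$ be 1-Lipschitz in each coordinate. Let $g$ be bounded, with $|g(x)-g(y)|\le\Lambda s$ whenever $x,y$ are $s$-close. Then $|\mathrm{Cov}(g,\Psi)|\le2\Lambda$ under $\mu=\mu_{U,b}$.

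*Proof.* For small $s>0$, let $\mu'$ be proportional to $e^{s\Psi/2}\mu$. Run systematic-scan Gibbs samplers $X$ for $\mu$ and $Y$ for $\mu'$ from the same interior point, using the same quantile at each update. We claim that they remain $s$-close.

When $v$ is updated, its ranges in the two chains are intervals $[0,c]$ and $[0,c']$. The identity $1-T_sx=T_{-s}(1-x)$ gives $T_{-s}c\le c'\le T_sc$. Thus $T_{-s}Y_v$ is supported on an initial segment of $[0,c]$, with density proportional to
$$f_v(T_sx)\,T_s'(x)\,e^{s\Psi(\dots,T_sx,\dots)/2}.$$
By (1), the logarithm of its ratio to $f_v(x)$ has derivative at most $-s+s/2+O(s^2)<0$. Hence $T_{-s}Y_v$ is stochastically smaller than $X_v$. In the same way, $T_sY_v$ is stochastically larger than $X_v$. This proves the claim.

Both chains converge to their stationary measures, since after two sweeps their densities are bounded below on $\prod_v[0,\min(b_v,\frac12)]$. A weak limit gives an $s$-close coupling of $\mu$ and $\mu'$. So $|\mathbb E_{\mu'}g-\mathbb E_\mu g|\le\Lambda s$, and we finish by dividing by $s$ and letting $s\to0$. ∎

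**Lemma 5.2.** If $b$ and $b'$ differ only at $v$, then $W(\mu_{U,b},\mu_{U,b'})\le C_5|b_v-b'_v|$.

*Proof.* Let $\nu=\mu_{U-v,b}$, and let $K$ be the set of neighbors of $v$ in $U$. Put $c(x)=1-\max_{u\in K}x_u$, with $c=1$ if $K$ is empty, and put $F(y)=\int_0^yf_v$. When $v$ has cap $\beta$, the marginal on $U-v$ is
$$\nu_\beta=\frac{g_\beta\,\nu}{\mathbb E_\nu g_\beta},\qquad g_\beta=\frac{F(\min(\beta,c))}{F(\beta)} .$$

Halving the coordinates in $K$ shows that $\nu(c\ge\frac12)\ge(e^{-M}/2)^\Delta$. On this event $g_\beta\ge e^{-M}/2$, so $\mathbb E_\nu g_\beta$ is bounded below by a positive constant. Since $w(y)\le w'(0)y$, the function $g_\beta$ satisfies the hypothesis of Lemma 5.1 with $\Lambda=e^Mw'(0)$. Hence $W(\nu_\beta,\nu)=O(1)$. It follows that changing one cap arbitrarily, in any such system, moves the measure by $O(1)$.

Conditioning $\nu$ on $x_K$ changes at most $\Delta^2$ caps. So for every $\Psi$ as above, $\mathbb E_\nu[\Psi\mid x_K]$ has oscillation $O(1)$. Since $g_\beta$ depends only on $x_K$, we get
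$$W(\nu_\beta,\nu_{\beta'})=O\big(\mathbb E_\nu|g_\beta-g_{\beta'}|\big).$$

Let $\beta'=\beta+t$ with $t>0$. The two functions agree when $c\ge\beta'$, and otherwise differ by at most $1-F(\beta)/F(\beta')\le e^Mt/\beta'$. Given all other coordinates, each $x_u$ has density proportional to $f_u$ on an initial segment of $[0,1]$, so $\nu(c<\beta')\le\Delta e^M\beta'$. Thus $W(\nu_\beta,\nu_{\beta'})=O(t)$.

Finally, restore the coordinate $x_v=F^{-1}(\xi F(\min(\beta,c)))$, using the same uniform $\xi$ in both copies. This expression is $e^M$-Lipschitz in $\beta$ and in $c$. ∎

**Theorem 5.1.** Theorem 4.1 also holds for $\mathcal K=\mathcal F(G)$.

*Proof.* A pinning is now an assignment of values in $[0,1)$ that satisfies the edge constraints. Any two pinnings with the same domain are joined through their minimum, with each value changing at most once. Define $\Phi$ as before. By the same induction, we prove for all pinnings that $\Phi(\sigma)\ne0$ and that (b) holds, with new constants $\alpha$ and $\delta$.

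If $u$ is unpinned, then $\Phi(\sigma)$ is an average of the values obtained by pinning $u$. These values are pairwise $\approx_\alpha$, so $\Phi(\sigma)\ne0$.

For (b), we may again assume that $p$ has an unpinned neighbor. Changing $\sigma_p$ by $t$ changes at most $\Delta$ caps, each by at most $t$. By Lemma 5.2, the two conditional measures have a coupling with expected $\ell_1$ distance at most $Ct$, where $C=\Delta C_5$. Choose $1\le r\le\lceil8C\rceil$ so that the vertices at distance exactly $r$ from $p$ contribute at most $t/8$.

Use this coupling to pin all unpinned vertices within distance $r$ of $p$, obtaining $X$ and $Y$. As before, $\Phi(Y)\approx_\rho\Phi(X)$, where
$$\rho=\alpha\sum_{\mathrm{dist}(p,u)=r}|X_u-Y_u|+\delta\sum_{\mathrm{dist}(p,u)<r}|X_u-Y_u| .$$
Taking $\delta=\alpha/(8(C+1))$ gives $\mathbb E\rho\le\alpha t/4$.

The ball has at most $B=(\Delta+1)^{\lceil8C\rceil}$ vertices. So $\rho\le\alpha B$, and the possible values of $\Phi(X)$ are pairwise $\approx_{\alpha B}$ with mean $\Phi(\sigma)$. For small $\alpha$ we conclude that $|\Phi(\sigma')/\Phi(\sigma)-1|\le2\,\mathbb E\rho\le\alpha t/2$, which proves (b). ∎

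## 6 A Local Formula for the Volume

From now on, constants depend only on $\Delta$. We give each element a *type* $k\in\{0,\dots,\Delta\}$. In a poset, the type of $v$ is $\mathrm{desc}(v)-1$. In a graph, every vertex has type 0. To an element $v$ of type $k$ we assign the interval
$$I_v=\Big[\frac k{\Delta+1},\frac{k+1}{\Delta+1}\Big].$$
In both cases $\prod_vI_v\subseteq\mathcal K$. We call a set *linked* if it is connected in the graph $G^2$ that joins elements at distance at most 2.

**Lemma 6.1.** There is $\gamma>0$ with the following property. If each $\tau_v$ is a probability density supported on $I_v$, and $\|\varphi_v-\tau_v\|_{L^1}\le\gamma$ for all $v$, then $Z(\varphi)\ne0$.

*Proof.* Expand $Z(\varphi)=\sum_{A\subseteq V}u(A)$, where $u(A)$ is the integral with weights $\varphi_v-\tau_v$ on $A$ and $\tau_v$ elsewhere. Then $|u(A)|\le\gamma^{|A|}$. Constraints between elements outside $A$ hold automatically, so $u(A)$ factors over the linked components of $A$.

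This is a polymer partition function on $G^2$, which has degree at most $\Delta^2$. By the criterion of Kotecký and Preiss (1986), such a sum is nonzero when $\gamma$ is small enough in terms of the degree. ∎

Let $\tau_v$ now be the symmetric triangular probability density on $I_v$.

**Lemma 6.2.** There are $R>1$ and functions $\varphi_{v,z}(x)$, depending only on $\Delta$ and the type of $v$, such that
$$\varphi_{v,0}=\tau_v,\qquad\varphi_{v,1}=1,\qquad Z(\varphi_z)\ne0\ \text{ for }|z|\le R .$$
These functions are polynomial in $z$ and piecewise polynomial in $x$, with rational coefficients and breakpoints.

*Proof.* Let $c_v$ be the center of $I_v$. For $0\le y\le1$, let $g_{v,y}$ be the probability density on $[0,1]$ proportional to $(1-y(x-c_v)^2/9)^J$. Choose the integer $J$ so that $g_{v,1}$ has mass at most $\gamma/4$ outside $I_v$. All the $g_{v,y}$ are $J$-tame. Define a path from $\tau_v$ to $1$ by
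$$f_{v,s}=\begin{cases}(1-2s)\tau_v+2s\,g_{v,1},&0\le s\le\frac12,\\ g_{v,2-2s},&\frac12\le s\le1.\end{cases}$$
It is continuous in the norm $\|\varphi\|=\sup|\varphi|+\mathrm{Lip}(\varphi)$.

There is $\delta'>0$ such that $Z(\varphi)\ne0$ whenever $\max_v\|\varphi_v-f_{v,s}\|\le\delta'$ for some $s$. For $s\le\frac12$ this follows from Lemma 6.1, because $f_{v,s}$ is within $\gamma/2$ in $L^1$ of its normalized restriction to $I_v$. For $s\ge\frac12$ it follows from Theorems 4.1 and 5.1, because the $g_{v,y}$ are uniformly Lipschitz and bounded away from zero.

Now take the Bernstein polynomials $\sum_{j=0}^d\binom djz^j(1-z)^{d-j}f_{v,j/d}$. They agree with the path at $z=0$ and $z=1$. For a large constant $d$, they are within $\delta'/2$ of the path on all of $[0,1]$. So the corresponding integral $Z$ has no zero in a complex neighborhood $\Omega$ of $[0,1]$ that depends only on $\Delta$.

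By Barvinok (2016, Lemma 2.2.3), there are $R>1$ and a real polynomial $\psi$ with $\psi(0)=0$ and $\psi(1)=1$ that maps the disc $|z|\le R$ into $\Omega$. After a small perturbation, $\psi$ has rational coefficients. Substituting $\psi(z)$ for $z$ completes the proof. ∎

For $A\subseteq V$, let $Z_A(z)$ be the integral with weights $\varphi_{v,z}$ on $A$ and $\tau_v$ elsewhere. It is a polynomial in $z$, with $Z_A(0)=1$. Also, $Z_V(1)=\mathrm{vol}\,\mathcal K$.

> **Algorithm 2: Local formula**
>
> **Input:** A poset or graph of maximum degree at most $\Delta$, and an integer $m\ge1$.
> **Output:** A rational number $\lambda_m(v)$ for each $v\in V$.
>
> 1. **(List):** List all linked sets $A$ with $1\le|A|\le m$.
> 2. **(Integrate):** Compute $Z_{A'}(z)$ exactly for every subset $A'$ of a listed set.
> 3. **(Invert):** Let $\lambda_m(A)$ be the sum of the coefficients of $z,\dots,z^m$ in the power series $L_A(z)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\log Z_{A'}(z)$.
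> 4. **(Distribute):** Return $\lambda_m(v)=\sum_{A\ni v}\lambda_m(A)/|A|$, summed over the listed sets.

**Theorem 6.1.** For every $\Delta$ there are constants $C$ and $R>1$ such that the following holds whenever $G$ has maximum degree at most $\Delta$ and $\mathcal K$ is $\mathcal O(P)$ or $\mathcal F(G)$. Algorithm 2 runs in time $C^m\,\mathrm{poly}(n)$, each $\lambda_m(v)$ is determined by the structure within distance $2m$ of $v$, and
$$\Big|\log\mathrm{vol}\,\mathcal K-\sum_v\lambda_m(v)\Big|\le CnR^{-m}.$$

*Proof.* Möbius inversion gives $\log Z_V=\sum_{A\subseteq V}L_A$. If each element $v$ is given its own variable $z_v$, then $L_A$ collects the monomials whose set of variables is exactly $A$. Hence $L_A$ is divisible by $z^{|A|}$.

If $A$ splits into nonempty parts $A_1,A_2$ at distance at least 3, then $Z_{A'}=Z_{A'\cap A_1}Z_{A'\cap A_2}$ for all $A'\subseteq A$, and so $L_A=0$. Therefore $\sum_v\lambda_m(v)$ is the Taylor polynomial of degree $m$ of $\log Z_V$, evaluated at $1$.

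By Lemma 6.2, $Z_V(z)=\prod_j(1-z/z_j)$, with $O(n)$ roots that all satisfy $|z_j|>R$. The truncation error is thus at most $O(n)\sum_{i>m}R^{-i}$, as claimed.

To compute $Z_{A'}$, we may discard all elements other than $A'$ and its neighbors, since they integrate to 1. The remaining elements and their types are visible within distance $2m$ of any $v\in A$, which proves locality. There are at most $(\Delta+1)m$ of them. Write $\phi_v$ for their weights, let $U$ range over their subsets, and put $H_\emptyset=1$.

For a poset, let $H_U(y)$ be the integral of $\prod_{v\in U}\phi_v$ over the order-preserving points of $[0,y]^U$. Splitting according to the largest coordinate gives
$$H_U(y)=\sum_{v\text{ maximal in }U}\int_0^y\phi_v(s)H_{U-v}(s)\,ds .$$

For a graph, let $H_U(y)$ be the integral over the feasible points of $[\frac12-y,\frac12+y]^U$. We split according to the coordinate farthest from $\frac12$. Apart from a null set, this coordinate can exceed $\frac12$ only at an isolated vertex. Hence
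$$H_U(y)=\sum_{v\in U}\int_0^y\Big(\phi_v(\tfrac12-s)+\mathbf 1[v\text{ is isolated in }G[U]]\,\phi_v(\tfrac12+s)\Big)H_{U-v}(s)\,ds .$$

In both cases the $H_U$ are polynomial in $z$ and piecewise polynomial in $y$. They have a fixed set of breakpoints, degree $O(m)$, and rational coefficients of $\mathrm{poly}(m)$ bits. So each $Z_{A'}$ takes time $2^{O(m)}$. Finally, each element lies in $2^{O(m)}$ linked sets of size at most $m$, and these can be listed by adding one element at a time. ∎

Taking $m=O(\log(n/\varepsilon))$ gives our main algorithmic result.

**Corollary 6.1.** For every fixed $\Delta$, there is a deterministic algorithm that approximates each of the following within a factor $1\pm\varepsilon$, in time $(n/\varepsilon)^{O_\Delta(1)}$:

1. the number of linear extensions of a poset in which each element is comparable to at most $\Delta$ others;
2. the volume of $\mathcal F(G)$, for a graph $G$ of maximum degree at most $\Delta$.

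Part 1 covers every family of posets of bounded height whose Hasse diagrams have bounded degree.

## 7 Application: Counting Linear Extensions

### 7.1 The Importance Function

A node $x$ of the decision tree records a sequence of deletions of maximal elements. Let $Q_x$ be the poset that remains, so that there are $e(Q_x)$ leaves under $x$. SEI chooses sets of nodes $\mathbf x_0,\dots,\mathbf x_n$, one set on each level and starting from the root, whose sizes are limited by a budget. It returns the unbiased estimate (Jensen, 2018)
$$|\mathbf x_n|\prod_{k=0}^{n-1}\frac{r(S(\mathbf x_k))}{r(\mathbf x_{k+1})}. \tag{6}$$
Here $S(\mathbf x_k)$ is the set of children of the nodes in $\mathbf x_k$, and the importance $r$ of a set is the sum over its members.

Deleting elements does not increase the maximum degree, so we can run Algorithm 2 on $Q_x$ and define
$$r(x)=|Q_x|!\prod_{v\in Q_x}e^{\lambda_m(v)} .$$
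This has the form of the hook formula, with $e^{\lambda_m(v)}$ in place of $1/\mathrm{desc}(v)$.

**Corollary 7.1.** Fix $\Delta$, and suppose each element of $P$ is comparable to at most $\Delta$ others. For a suitable $m=O(\log(n/\varepsilon))$, the function $r$ is computable deterministically in time polynomial in $n/\varepsilon$, and every run of SEI, with any budget, returns a value in $(1\pm\varepsilon)e(P)$. In particular, the relative variance is at most $\varepsilon^2$.

*Proof.* If $r(x)$ were exactly $e(Q_x)$, then (6) would telescope to $e(P)$. By Theorem 6.1, we can choose $m$ and the numerical precision so that $r(x)$ is within a factor $e^{\pm\varepsilon/(4n)}$ of $e(Q_x)$. This changes (6) by a factor of at most $e^{\pm\varepsilon/2}$. ∎

### 7.2 Hardness of Exact Counting

We finish by showing that bounded degree does not make exact counting easy. Like Brightwell and Winkler (1991) and Dittmer and Pak (2020), we count modulo primes. The sizes of the gadgets are chosen by the convexity device of Behrend (1946).

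**Theorem 7.1.** Computing $e(P)$ is #P-hard under Turing reductions for posets of height two in which each element is comparable to at most three others. Hence so is computing $\mathrm{vol}\,\mathcal F(G)$ for bipartite graphs of maximum degree three.

*Proof.* We reduce from computing $e(D)$ for an arbitrary poset $D$ on $\{1,\dots,k\}$. Put
$$A=4k^3,\qquad m_i=A+iA^2+i^2A^3,\qquad L_i=2k+1+2km_i,$$
and let $p>2L_k$ be a prime.

For each $i$ we build a tree $\Gamma_i$ with $p$ vertices. It has a *spine*, which is a path on $2k+1$ vertices. To each spine vertex we attach one end of a further path, called a *leg*, and we call that end the *terminal* of the leg. The first leg is *long* and has $p-L_i>p/2$ vertices. The other $2k$ legs are *short* and have $m_i$ vertices each.

Properly color each tree with the colors low and high. Then $k$ of its short legs have low terminals, and $k$ have high terminals. For each relation $i<_Dj$, join an unused low terminal of a short leg of $\Gamma_i$ to an unused high terminal of a short leg of $\Gamma_j$. Ordering every edge from low to high gives a poset $P$ of height two and maximum degree three.

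Cutting a linear extension into $k$ consecutive blocks of size $p$ gives
$$e(P)=\sum\prod_{j=1}^ke(B_j).$$
The sum is over ordered partitions $(B_1,\dots,B_k)$ into sets of size $p$ whose initial unions are closed downward. If some $B_j$ is disconnected, then $e(B_j)$ is a multiple of $\binom pa$ for some $0<a<p$. So modulo $p$, we need only consider partitions into connected blocks.

We claim that the blocks of such a partition are the trees $\Gamma_i$. A block that meets a leg must contain its terminal, so each leg lies in a single block. No block contains two long legs, so each contains exactly one.

Suppose the block with the long leg of $\Gamma_i$ contains $s$ spine vertices, and $t$ short legs taken from trees with indices $i_1,\dots,i_t$. Then
$$s+tA+\Big(\sum_ji_j\Big)A^2+\Big(\sum_ji_j^2\Big)A^3=L_i .$$
The first three coefficients are less than $A$. Comparing digits in base $A$ gives $t=2k$, $\sum i_j=2ki$ and $\sum i_j^2=2ki^2$. Thus $\sum(i_j-i)^2=0$, and the block contains all the legs of $\Gamma_i$. Any other connected block that met the spine of $\Gamma_i$ would lie inside that spine, which is too small. This proves the claim.

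The admissible orders of the trees are exactly the linear extensions of $D$. Therefore
$$e(P)\equiv e(D)\prod_ie(\Gamma_i)\pmod p .$$

It remains to evaluate $e(\Gamma_i)$ modulo $p$. If two orientations of a tree on $p$ vertices differ in one edge, their numbers of linear extensions add up to that of a disconnected forest, which is divisible by $p$. So reversing an edge changes the sign modulo $p$. Orienting all edges toward a root and applying the hook formula, we get
$$e(\Gamma_i)\equiv\pm\frac{(p-1)!}{\prod_{v\ne\text{root}}\mathrm{desc}(v)}\not\equiv0\pmod p,$$
where the sign is determined by the number of reversed edges.

We can therefore recover $e(D)$ modulo $p$ from $e(P)$. The first $k$ primes above $2L_k$ have polynomial size, and their product exceeds $k!$. The Chinese remainder theorem then gives $e(D)$.

For the last statement, reflecting the high coordinates maps $\mathcal O(P)$ onto $\mathcal F(G)$. ∎

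## 8 Conclusions and Future Work

We gave a local product formula for the number of linear extensions of a poset of bounded comparability degree. It provides SEI with an importance function that has a worst-case guarantee, and it yields a deterministic FPTAS on a class where exact counting is #P-hard. The same method approximates the volume of the untruncated fractional stable set polytope of any graph of bounded degree.

Two limitations remain. The exponent in our running time grows very quickly with $\Delta$, so the algorithm is not practical as it stands. Also, we have not obtained an FPTAS for arbitrary posets, and the dense random posets of Jensen's experiments lie outside our class. Lemma 3.2 does not use the degree bound, so it may be a starting point for the general case.
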